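# Attenuation and Non-collapsibility in the Covariate-adjusted Bradley-Terry Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the strengths of players depend on context, one can fit a Bradley-Terry model in each context and average the fits, or average the winning probabilities and fit once. We ask whether the second procedure shrinks the ratings, as classical results for a single odds ratio suggest. If the two players in a comparison are drawn independently, we prove that the pooled ratings are majorized by the average of the sorted conditional ratings. This holds for any number of players and arbitrary winning probabilities. Within a broad class of links and designs, it characterizes the logistic link with independent sampling. Under symmetric heterogeneity, we obtain sharp two-sided bounds that do not depend on the number of players. A single gap behaves differently: among $K$ players, a gap equal to $\delta$ in every context can grow to order $\delta+\sqrt K\min(\delta,1)$, and no further. Finally, we give lower confidence bounds for the average spread of the ratings that allow an inconsistent outcome model.

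## 1 Introduction

The Bradley-Terry (BT) model (Bradley and Terry, 1952) converts pairwise comparisons into ratings, and underlies leaderboards for large language models (LLMs) (Chiang et al., 2024). Li and Li (2025) let the strengths depend nonparametrically on covariates and developed efficient inference for two summaries. The first, $\phi$, averages the conditional BT projections. The second, $\psi$, projects the averaged winning probabilities. They noted that the two differ because the model is not collapsible. In their LLM application, every estimated non-reference coordinate of $\psi$ is closer to zero than that of $\phi$. We ask whether a general law lies behind this shrinkage.

For a single log odds ratio the phenomenon is classical: omitting a balanced covariate moves a constant conditional effect toward zero (Gail et al., 1984; Neuhaus and Jewell, 1993). For several coefficients, an approximate attenuation factor is available under Gaussian random effects (Zeger et al., 1988), and an exact one under a specially chosen random intercept (Wang and Louis, 2003). These results do not settle our question. Averaging generally leaves the BT family, and projecting back couples all the pairs.

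Recent work on heterogeneous preferences mainly studies the ranking that a pooled fit produces. Siththaranjan et al. (2024) identified it with the Borda ranking. Gölz et al. (2025) bounded the utility lost by selecting its winner under independent sampling of alternatives, and showed that correlated sampling can be much worse. Aiyer and Shao (2026) studied how repeated comparisons recover the ranking by average utility. On the inferential side, Zhang et al. (2025) and Frauen et al. (2026) developed debiased estimators for contextual preference models. To our knowledge, no earlier result orders the pooled and conditional rating vectors for general $K$.

Majorization is familiar in the study of tournaments, where it describes the feasible score vectors and compares matrices of winning probabilities (Joe, 1988; Aldous and Kolesnik, 2022). We use it to compare strengths. Our main tool is a monotonicity property of Laplacians whose weights decrease away from the diagonal. This property is known from spectral seriation (Atkins et al., 1998) and is an instance of stochastic monotonicity (Keilson and Kester, 1977).

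Our contributions are fourfold. First, we show that under independent sampling the spread of the BT projection is convex in the winning probabilities, and we derive majorization bounds between $\phi$ and $\psi$. Second, we show that the convexity forces both independent sampling and the logistic link. Third, we determine, up to absolute constants, how much pooling can enlarge one gap. Finally, we use the convexity to sign the bias of a one-step estimator.

## 2 Problem formulation and estimands of interest

### 2.1 The projection and the two estimands

There are $K\ge2$ players, and the context $X$ has target distribution $Q_X$. In context $x$, player $k$ beats player $l$ with probability $q_{kl}(x)\in(0,1)$, where $q_{lk}=1-q_{kl}$ and $q_{kk}=1/2$. No model is imposed on $q(x)$. A *design* is a symmetric array of weights $\rho_{kl}\ge0$ that does not depend on $x$ and whose support is a connected graph.

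Let $\sigma$ be the sigmoid function. The Kullback-Leibler (KL) projection $\Theta(q)$ of a matrix $q$ solves
$$\sum_{l\ne k}\rho_{kl}\{\sigma(\theta_k-\theta_l)-q_{kl}\}=0,\qquad k=1,\dots,K,\tag{1}$$
with $\theta_1=0$. Under this normalization the KL objective is coercive and has a positive definite Hessian, so $\Theta$ is well defined and smooth. Put $\theta^*(x)=\Theta(q(x))$ and assume that $\mathbb E\|\theta^*(X)\|<\infty$. The estimands of Li and Li (2025) are
$$\phi=\mathbb E\,\theta^*(X),\qquad \psi=\Theta\big(\mathbb E\,q(X)\big).$$
Averaging (1) over $X$ shows that, even under misspecification,
$$\psi=\Theta(p),\qquad\text{where }p_{kl}=\mathbb E\,\sigma\big(\theta^*_k(X)-\theta^*_l(X)\big).\tag{2}$$

Fix a probability vector $\mu$ with positive entries. Most of our results concern the following designs.

**Assumption 2.1** (Independent sampling). $\rho_{kl}\propto\mu_k\mu_l$ for $k\ne l$.

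This is the law of two independent draws from $\mu$, conditioned to be distinct. It includes the uniform design, where $\mu_k=1/K$.

### 2.2 The spread of a rating vector

For $z\in\mathbb R^K$, let $\bar z=\sum_k\mu_kz_k$. Let $z^\downarrow$ be the non-increasing step function on $(0,1)$ that assigns the value $z_k$ to an interval of length $\mu_k$. Define
$$T_u(z)=\int_0^u\{z^\downarrow(t)-\bar z\}\,dt,\qquad 0<u<1.$$
This is the total advantage of the top fraction $u$ of players over the average player. It is invariant to shifts, and it is convex in $z$ because it is a maximum of linear functions.

We write $z\preceq z'$ if $T_u(z)\le T_u(z')$ for every $u$. For uniform $\mu$, this is majorization of the centered vectors. By the Hardy-Littlewood-Pólya theorem, which also holds for step functions, $z\preceq z'$ if and only if $\int f(z^\downarrow-\bar z)\le\int f(z'^\downarrow-\bar z')$ for every convex $f:\mathbb R\to\mathbb R$ (Marshall et al., 2011).

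A *spread measure* is a function of either form
$$J(z)=\int T_u(z)\,\omega(du)\qquad\text{or}\qquad J(z)=\sum_k\mu_kf(z_k-\bar z),$$
where $\omega$ is a finite nonnegative measure and $f$ is convex. Examples are the variance, the range, and the lead $\max_kz_k-\bar z$ of the best player.

## 3 Attenuation under independent sampling

Define the expected score of player $k$ at strengths $z$ by $s_k(z)=\sum_l\mu_l\sigma(z_k-z_l)$. Under Assumption 2.1, equation (2) becomes
$$s(\psi)=\mathbb E\,s(\theta^*(X)).\tag{3}$$
Pooling is therefore linear on the scale of scores. Our first result carries comparisons of scores back through the inverse of the nonlinear map $s$.

**Proposition 3.1** (Scores control strengths). *If $s(z)\preceq s(z')$, then $z\preceq z'$. More precisely, for every $u$,*
$$T_u(z')-T_u(z)\ge4\{T_u(s(z'))-T_u(s(z))\}.$$

**Theorem 3.2** (Pooling reduces the spread). *Under Assumption 2.1, for every spread measure $J$, the map $q\mapsto J(\Theta(q))$ is convex, and*
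$$J(\psi)\le\mathbb E\,J(\theta^*(X)).\tag{4}$$
*Moreover, $T_u(\psi)=\mathbb E\,T_u(\theta^*(X))$ for all $u$ if and only if $\theta^*(X)$ is almost surely constant.*

The conditional winning probabilities may be intransitive, and the ranking may change with the context. The theorem also orders nested sets of covariates. If $Z$ is a function of $X$ and $\theta^*_Z=\Theta(\mathbb E[q(X)\mid Z])$, Jensen's inequality gives
$$J(\psi)\le\mathbb E\,J(\theta^*_Z)\le\mathbb E\,J(\theta^*(X)).$$
Adjusting for more covariates thus never reduces the average spread.

To compare $\psi$ with $\phi$ itself, some condition is needed. Even with two players, a skewed difference in strengths can give $\phi=0\ne\psi$. The next result shows that it suffices to control each pair separately.

**Theorem 3.3** (From pairs to the rating vector). *Under Assumption 2.1, suppose that constants $0\le\kappa_0\le\kappa_1$ satisfy*
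$$\kappa_0(\phi_k-\phi_l)\le\sigma^{-1}(p_{kl})\le\kappa_1(\phi_k-\phi_l)\qquad\text{whenever }\phi_k\ge\phi_l.\tag{5}$$
*Then $\kappa_0\phi\preceq\psi\preceq\kappa_1\phi$.*

**Corollary 3.4** (Attenuation of $\phi$). *Under Assumption 2.1, let $\Delta_{kl}=\theta_k^*(X)-\theta^*_l(X)$.*

*(a) If each $\Delta_{kl}$ either never changes sign or is symmetric about its mean, then $\psi\preceq\phi$.*

*(b) If every $\Delta_{kl}$ is symmetric about its mean and $C=\max_{k,l}\mathbb E\cosh(\Delta_{kl}-\mathbb E\Delta_{kl})$ is finite, then*
$$\frac{2}{1+C}\,\phi\preceq\psi\preceq\phi.$$
*The factor $2/(1+C)$ is best possible for every $K$ and every $C\ge1$.*

Part (a) applies whenever all contexts rank the players in the same order. Part (b) covers Gaussian strengths with any covariance matrix. In that case $C=e^{\tau^2/2}$, where $\tau^2=\max_{k,l}\operatorname{var}(\Delta_{kl})$.

## 4 Limits of attenuation

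### 4.1 Other designs and link functions

Li and Li (2025) allow general designs and point out that their estimators extend to other links. Theorem 3.2 extends in neither direction.

Call a distribution function $F$ a *regular link* if it is real-analytic on $\mathbb R$, $F(-t)=1-F(t)$, $F'>0$ and $(\log F)''<0$. The logistic and Gaussian links are regular. Define $\Theta$, $\theta^*$ and $\psi$ by KL projection onto the model $F(\theta_k-\theta_l)$.

**Theorem 4.1** (Characterization). *Let $K\ge3$, let $F$ be a regular link, and let $\rho$ be a design. The following are equivalent.*

*(a) $T_u(\psi)\le\mathbb E\,T_u(\theta^*(X))$ for every $u$ and every choice of $Q_X$ and $q(\cdot)$.*

*(b) Assumption 2.1 holds, and $F(t)=\sigma(h_0t)$ for some $h_0>0$.*

We now return to the logistic link. Under other designs, pooling can stretch the ratings even when it attenuates every pair.

**Proposition 4.2** (Arbitrary designs). *For any design, if (5) holds with $\kappa_0=0$ and $\kappa_1=1$, then*
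$$\operatorname{range}(\psi)\le\lfloor K/2\rfloor\operatorname{range}(\phi).$$
*No smaller constant works for all designs.*

### 4.2 The gap between two given players

The closest analogue of a constant treatment effect is a pair of players whose gap is the same in every context. The classical theory suggests that their pooled gap should be smaller. In fact it can be much larger.

Under the uniform design, fix two players $a\ne b$ and a number $\delta>0$. Let $G_K(\delta)$ be the supremum of $\psi_a-\psi_b$ over all targets with $\theta^*_a(X)-\theta^*_b(X)=\delta$ almost surely.

**Theorem 4.3** (Inflation of a single gap). *For all $K\ge2$ and $\delta>0$,*
$$\max\Big\{\delta,\ \tfrac18\sqrt K\tanh(\delta/4)\Big\}\le G_K(\delta)\le\begin{cases}\sqrt K\,\delta,&\delta\le1,\\ 5\delta+9\sqrt K,&\delta>1.\end{cases}$$
*Thus $G_K(\delta)$ is within absolute constant factors of $\delta+\sqrt K\min(\delta,1)$. For an arbitrary target under the uniform design,*
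$$\psi_a-\psi_b\le5\,\mathbb E(\Delta_{ab})_++9\sqrt K.\tag{6}$$

The lower bound uses a correctly specified model with two equally likely contexts and widely separated strengths. All differences in that example are symmetric, so $\psi\preceq\phi$ still holds. The ratings contract as a whole while one gap grows.

## 5 One-sided inference with the one-step estimator

Consider the average spread $\chi=\mathbb E\,J(\theta^*(X))$, assumed finite. For example, $\chi$ may be the average lead of the best LLM for each prompt.

We observe $n$ independent labeled comparisons $(X_i,A_i,Y_i)\sim P$, with $\mathbb E_P[Y\mid A=(k,l),X]=q_{kl}(X)$ for $k<l$. Independently, we observe $n'$ contexts $X'_j$ drawn i.i.d. from $Q_X$. Let $\pi(\cdot\mid x)$ be the conditional law of $A$, and let $w=dQ_X/dP_X$. Let $\widehat q,\widehat\pi,\widehat w$ be fitted on separate data.

**Assumption 5.1.** For a fixed $\epsilon>0$, we have $\widehat q_{kl}\in[\epsilon,1-\epsilon]$, $\widehat\pi\ge\epsilon$, and $w,\widehat w\in[0,1/\epsilon]$.

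Put $\widehat\theta(x)=\Theta(\widehat q(x))$, and let $\widehat c(x)$ be a measurable choice of subgradient of $J$ at $\widehat\theta(x)$. Regarding $\Theta$ as a function of $(q_{kl})_{k<l}$, set $\widehat\gamma_{kl}(x)=\widehat c(x)^\top\partial\Theta(\widehat q(x))/\partial q_{kl}$. The one-step estimator is
$$\widehat\chi=\frac1{n'}\sum_{j=1}^{n'}J(\widehat\theta(X'_j))+\frac1n\sum_{i=1}^n\frac{\widehat w(X_i)\,\widehat\gamma_{A_i}(X_i)}{\widehat\pi(A_i\mid X_i)}\{Y_i-\widehat q_{A_i}(X_i)\}.$$
Let $\widehat{\mathrm{se}}$ be the usual standard error of this sum of two independent means, and let $\|\cdot\|$ denote the $L^2(P_X)$ norm.

**Theorem 5.2** (One-sided robustness). *Under Assumptions 2.1 and 5.1, conditionally on the fitted functions,*
$$\mathbb E\,\widehat\chi\le\chi+C_0\|\widehat q-q\|\big(\|\widehat\pi-\pi\|+\|\widehat w-w\|\big),$$
*where $C_0$ depends only on $J$, $\mu$ and $\epsilon$. Suppose further that the last term is $o_P(n^{-1/2})$, that $n/n'$ is bounded, and that the conditional variance of a labeled summand is bounded away from zero. Then, with $z_{1-\alpha}$ the standard normal quantile,*
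$$\liminf_{n\to\infty}\Pr\big(\chi\ge\widehat\chi-z_{1-\alpha}\widehat{\mathrm{se}}\big)\ge1-\alpha.$$

When $\pi$ and $w$ are known, $\widehat q$ need not be consistent. By comparison, the two-sided guarantee in Theorem 5.1 of Li and Li (2025) has a remainder containing $\|\widehat q-q\|^2$. Obtaining one-sided validity from a bias of known sign is an established idea (Zhang and Janson, 2020; Ji et al., 2023). The new ingredient is the convexity in Theorem 3.2.

**Remark 5.3.** Suppose that player $a$ is best and player $b$ is worst in every context, under both $\theta^*$ and $\widehat\theta$. Take $J$ to be the range and $\widehat c=e_a-e_b$, where $e_k$ is the $k$th coordinate vector. Then $\chi=\phi_a-\phi_b$, and $\widehat\chi$ is exactly the corresponding contrast of Li and Li's estimator $\widehat\phi_f$. If the extreme players vary with context, the bound concerns $\chi$, which may exceed $J(\phi)$.

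## 6 Numerical illustration

The table gives the sum of the $j$ largest centered ratings, computed from the rounded values reported by Li and Li (2025).

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ |
|---|---|---|---|---|---|
| LLM data, $\widehat\phi$ | 1.058 | 1.747 | 2.405 | 2.303 | 1.452 |
| LLM data, $\widehat\psi$ | 1.015 | 1.670 | 2.295 | 2.180 | 1.365 |
| Setting II, $\phi$ | 0.232 | 0.422 | 0.570 | 0.335 | 0 |
| Setting II, $\psi$ | 0.228 | 0.409 | 0.548 | 0.320 | 0 |

The LLM estimates satisfy $0.94\,\widehat\phi\preceq\widehat\psi\preceq0.96\,\widehat\phi$. In their simulation Setting II, $\psi\preceq\phi$, yet the gap between players 5 and 4 rises from $0.042$ to $0.048$. These numbers only illustrate the two phenomena. We have not checked condition (5) in either case.

## 7 Discussion and conclusion

Under independent sampling, non-collapsibility in the BT model has a direction: pooling reduces the spread of the ratings. This gives a reason to choose a design of product form when defining the estimands. It does not justify reading an individual pooled gap as conservative.

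Two questions remain open. We have not determined the best constants in Theorem 4.3. Also, our argument against non-logistic links uses misspecified contexts, so it does not decide whether (4) holds for correctly specified conditional Thurstone models.

## Appendix A Proofs of results in Section 3

For a non-increasing step function $z$ on $(0,1)$, define
$$T_u(z)=\int_0^uz-u\int_0^1z,\qquad s(z)(t)=\int_0^1\sigma(z(t)-z(t'))\,dt'.$$
Then $s(z)$ is non-increasing and has mean $1/2$. For a vector $z$, we have $s(z)^\downarrow=s(z^\downarrow)$. The function $g=\sigma-1/2$ is odd, so for a non-increasing step function $z$,
$$T_u(s(z))=\int_0^u\!\int_u^1g(z(t)-z(t'))\,dt'\,dt.\tag{7}$$

*Proof of Proposition 3.1.* We prove the statement for any two non-increasing step functions $z,z'$. Choose $0=u_0<\dots<u_N=1$, including $u$, so that both functions are constant on each cell. Identify them with vectors in $\mathbb R^N$, and use the inner product with weights $\nu_i=u_i-u_{i-1}$. Put $z^r=(1-r)z+rz'$ and
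$$W_{il}=\int_0^1\sigma'(z^r_i-z^r_l)\,dr,\qquad (Lv)_i=\sum_l\nu_lW_{il}(v_i-v_l).$$
The operator $L$ is self-adjoint, and $s(z')-s(z)=L(z'-z)$.

Each $z^r$ is non-increasing, while $\sigma'$ is even and decreasing on $[0,\infty)$. Hence $0<W_{il}\le1/4$, and $W_{il}$ does not increase as $i$ moves away from $l$. In particular, $H=I-4L$ is a stochastic matrix with positive entries and stationary distribution $\nu$.

We claim that $H$ preserves non-increasing vectors. Every such vector is a constant plus a nonnegative combination of the indicators $\mathbf 1_j$ of $\{1,\dots,j\}$, and
$$(H\mathbf 1_j)_i=\begin{cases}1-4\sum_{l>j}\nu_lW_{il},&i\le j,\\ 4\sum_{l\le j}\nu_lW_{il},&i>j.\end{cases}$$
Each branch is non-increasing in $i$. The first is at least $u_j$ and the second is at most $u_j$. This proves the claim.

Let $c=\mathbf 1_{(0,u]}-u$, which has mean zero. The series $v=4\sum_{m\ge0}H^mc$ converges geometrically and solves $Lv=c$. By the claim, $v-4c$ is non-increasing. It also has mean zero, so $v-4c=\sum_{j<N}\beta_j(\mathbf 1_j-u_j)$ with all $\beta_j\ge0$. Therefore
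$$\begin{aligned}T_u(z')-T_u(z)&=\langle Lv,z'-z\rangle=\langle v,s(z')-s(z)\rangle\\&=4\{T_u(s(z'))-T_u(s(z))\}+\sum_{j<N}\beta_j\{T_{u_j}(s(z'))-T_{u_j}(s(z))\}.\end{aligned}$$
Every term is nonnegative by hypothesis. ∎

*Proof of Theorem 3.2.* All the functions $\theta^*(x)^\downarrow$ are constant on the cells of one finite partition, whose endpoints are the subset sums of $\mu$. Thus $\lambda=\mathbb E\,\theta^*(X)^\downarrow$ is a non-increasing step function. For every $u$,
$$T_u(s(\psi))\le\mathbb E\,T_u(s(\theta^*(X)))\le T_u(s(\lambda)).\tag{8}$$
The first inequality follows from (3) and the convexity of $T_u$. The second follows from (7) and the concavity of $g$ on $[0,\infty)$.

The step-function form of Proposition 3.1 now gives $T_u(\psi)\le T_u(\lambda)=\mathbb E\,T_u(\theta^*(X))$. Integrating in $u$ proves (4) for spread measures of the first form. For the second form, the Hardy-Littlewood-Pólya theorem and Jensen's inequality give
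$$J(\psi)\le\int_0^1f(\lambda-\bar\lambda)\le\mathbb E\,J(\theta^*(X)).$$
Applying (4) to targets with two contexts proves that $J\circ\Theta$ is convex.

Suppose that $T_u(\psi)=T_u(\lambda)$ for all $u$. The quantitative part of Proposition 3.1 forces equality throughout (8). Since $g$ is strictly concave on $[0,\infty)$, all differences between cell values of $\theta^*(X)^\downarrow$ are almost surely constant. Hence, almost surely,
$$s(\theta^*(X))^\downarrow=s(\lambda)=s(\psi)^\downarrow.$$
By (3), the random vector $s(\theta^*(X))$ then has the same $L^2(\mu)$ norm as its mean, so it is constant. Uniqueness in (1) shows that $\theta^*(X)$ is constant. The converse follows from (2). ∎

*Proof of Theorem 3.3.* Arrange the players along $(0,1)$ in decreasing order of $\phi$, giving player $k$ an interval of length $\mu_k$. Regard $p$ as a function of two positions. We have $s_k(\psi)=\sum_l\mu_lp_{kl}$, and $p-1/2$ is antisymmetric. Therefore
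$$T_u(s(\psi))=\max_{|B|=u}\int_B\int_{B^c}\{p(t,t')-1/2\}\,dt'\,dt,$$
where $B$ ranges over finite unions of intervals. Taking $B=(0,u)$ and using (5) and (7) gives $T_u(s(\psi))\ge T_u(s(\kappa_0\phi))$.

For the upper bound, let $g_+=\max(g,0)$. Condition (5) gives $p_{kl}-1/2\le g_+(\kappa_1(\phi_k-\phi_l))$ for all ordered pairs. Given $B$, let $\iota:(0,u)\to B$ and $\iota':(u,1)\to B^c$ be the increasing measure-preserving maps. They satisfy $\iota(t)\ge t$ and $\iota'(t')\le t'$, so
$$\phi^\downarrow(\iota(t))-\phi^\downarrow(\iota'(t'))\le\phi^\downarrow(t)-\phi^\downarrow(t').$$
Since $g_+$ is non-decreasing, (7) yields $T_u(s(\psi))\le T_u(s(\kappa_1\phi))$. Proposition 3.1, applied twice, completes the proof. ∎

*Proof of Corollary 3.4.* Fix a pair with $m=\mathbb E\Delta_{kl}\ge0$. If $\Delta_{kl}\ge0$ almost surely, concavity gives $0\le\mathbb E\,g(\Delta_{kl})\le g(m)$. If $\xi=\Delta_{kl}-m$ is symmetric, then
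$$p_{kl}-\tfrac12=\mathbb E\,\frac{g(m+\xi)+g(m-\xi)}2=\mathbb E\,\frac{\sinh m}{2(\cosh m+\cosh\xi)}\in[0,g(m)].\tag{9}$$
In both cases (5) holds with $(\kappa_0,\kappa_1)=(0,1)$, which proves (a).

The last fraction in (9) is convex and non-increasing in $\cosh\xi$. Jensen's inequality therefore gives
$$\sigma^{-1}(p_{kl})\ge\ell(m):=\log\frac{e^m+C}{e^{-m}+C}.$$
Here $\ell(0)=0$, and since $C\ge1$,
$$\ell'(m)=\frac{2+2C\cosh m}{1+C^2+2C\cosh m}\ge\ell'(0)=\frac2{1+C}.$$
Thus (5) holds with $\kappa_0=2/(1+C)$.

For sharpness, give player $K$ strength $m\pm\operatorname{arcosh}C$ with equal probabilities, and give all others strength zero. Then $p$ is itself a BT matrix, and $\psi=\{\ell(m)/m\}\phi$. Let $m\downarrow0$. ∎

## Appendix B Proofs of results in Section 4

### B.1 Designs and links

*Proof of Theorem 4.1.* Theorem 3.2 and rescaling show that (b) implies (a). Assume (a). We identify strength vectors that differ by a constant, and write $\theta_{kl}=\theta_k-\theta_l$.

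The function $h=F'/\{F(1-F)\}$ is positive and even. The projection $\theta=\Theta(q)$ solves
$$\sum_l\rho_{kl}h(\theta_{kl})\{q_{kl}-F(\theta_{kl})\}=0,\qquad k=1,\dots,K.$$
The Hessian of the KL objective acts by
$$(\mathcal Lv)_k=\sum_l\rho_{kl}\big[h(\theta_{kl})F'(\theta_{kl})-h'(\theta_{kl})\{q_{kl}-F(\theta_{kl})\}\big](v_k-v_l).$$
It is positive definite modulo constants, because $(\log F)''<0$ and the design is connected. If the entries of $c$ sum to zero and $\mathcal Lv=c$, implicit differentiation with $q_{lk}=1-q_{kl}$ gives
$$\frac{\partial\,c^\top\Theta(q)}{\partial q_{kl}}=\rho_{kl}h(\theta_{kl})(v_k-v_l).\tag{10}$$

*Step 1: the design.* Fix $i$ and set $c=e_i-\mu$. Let $\theta$ have distinct entries, the largest being $\theta_i$. Let $v(\theta)$ be the solution of $\mathcal Lv=c$ with sum zero at the matrix $(F(\theta_{kl}))$. It is continuous in $\theta$.

Consider two equally likely, correctly specified contexts with strengths $\theta\pm\varepsilon e_k$. For small $\varepsilon$, player $i$ leads in both contexts and under $\psi$. Thus (a) with $u=\mu_i$ gives $c^\top\psi\le c^\top\theta$. Only the pairs involving $k$ are perturbed, and their averaged probabilities are $F(\theta_{kl})+\varepsilon^2F''(\theta_{kl})/2+o(\varepsilon^2)$. By (10),
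$$\sum_l\rho_{kl}h(\theta_{kl})F''(\theta_{kl})\{v_k(\theta)-v_l(\theta)\}\le0.$$
By continuity, this holds whenever $\theta_i$ is a largest entry, with ties allowed.

Take $i,k,l$ distinct and $\theta=-te_l$ with $t>0$. Since $F''(0)=0$, we obtain
$$\rho_{kl}F''(t)\{v_k(-te_l)-v_l(-te_l)\}\le0.$$
The analytic function $F''$ is not identically zero, so it has one strict sign on some interval $(0,t_0)$. Let $t\downarrow0$, and repeat the argument with $k$ and $l$ exchanged. With $v=v(0)$, this gives
$$\rho_{kl}(v_k-v_l)=0\qquad\text{for all }k,l\ne i.\tag{11}$$
For $k\ne i$, the $k$th equation of $\mathcal Lv=c$ now reads
$$h(0)F'(0)\rho_{ik}(v_i-v_k)=\mu_k.$$
Hence $\rho_{ik}>0$. As $i$ was arbitrary, all pairs have positive weight. By (11), $v$ is then constant off $i$, so $\rho_{ik}=\beta_i\mu_k$ for some $\beta_i$. Symmetry of $\rho$ makes $\beta_i/\mu_i$ constant, which is Assumption 2.1.

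*Step 2: the link.* Fix $t>0$, and put $\theta=-te_3$, $c=\mu-e_3$ and $u=1-\mu_3$. Near $\theta$ we have $T_u(z)=\mu_3c^\top z$. Let $f$ be the antisymmetric array with $f_{12}=f_{23}=f_{31}=1$ that vanishes off this triangle. For small $|\varepsilon|$, set
$$q^\varepsilon_{kl}=F(\theta_{kl})+\frac{\varepsilon f_{kl}}{\rho_{kl}h(\theta_{kl})},\qquad k\ne l.$$
The rows of $f$ sum to zero, so $\Theta(q^\varepsilon)=\theta$.

By (a), $T_u\circ\Theta$ is convex. It is constant along this segment and differentiable at each of its points. Its tangent plane at $q^0$ therefore supports it at every $q^\varepsilon$, so its gradient does not depend on $\varepsilon$. By (10), one vector $v$ solves $\mathcal Lv=c$ for all small $\varepsilon$. Comparing the first coordinates of these equations, and using $h'(0)=0$, gives
$$h'(t)(v_1-v_3)=0.$$
At $\varepsilon=0$, Assumption 2.1 shows that $\mathcal Le_3$ is a nonzero multiple of $c$. Hence $v_1\ne v_3$, and $h'(t)=0$. Since $t>0$ was arbitrary, $(\sigma^{-1}\circ F)'=h$ is a constant $h_0$. Finally, $F(0)=1/2$ gives $F(t)=\sigma(h_0t)$. ∎

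*Proof of Proposition 4.2.* Fix $t\in(\min\psi,\max\psi)$. Sum the equations for $\psi=\Theta(p)$ over $\{k:\psi_k>t\}$. Only pairs crossing the cut remain, so by connectedness some pair satisfies $\psi_l\le t<\psi_k$ and $\sigma(\psi_k-\psi_l)\le p_{kl}$. By (5), this pair has
$$0<\psi_k-\psi_l\le\phi_k-\phi_l.$$

The intervals $[\psi_l,\psi_k]$ of such pairs cover $[\min\psi,\max\psi]$. In a minimal subcover, no interval contains another. The corresponding arcs $k\to l$ thus have distinct heads and distinct tails, and they form no cycle. They make up at most $\lfloor K/2\rfloor$ vertex-disjoint paths. Along each path the differences in $\phi$ telescope to at most $\operatorname{range}(\phi)$, which proves the bound.

For sharpness, let the design be the path $1,2,\dots,K$. Let $X=\pm1$ with equal probabilities, and take correctly specified strengths $\mathbf 1\{k\text{ odd}\}+\lceil k/2\rceil RX$. Condition (5) holds by (9), and $\operatorname{range}(\phi)=1$. On a path, $\psi_k-\psi_{k+1}=\sigma^{-1}(p_{k,k+1})$. This equals $1$ for odd $k$, and tends to $0$ for even $k$ as $R\to\infty$. Hence $\psi_1-\psi_K\to\lfloor K/2\rfloor$. ∎

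### B.2 A single gap

For $z\in\mathbb R^K$, the function $S_z(t)=\sum_l\sigma(t-z_l)$ is an increasing bijection from $\mathbb R$ to $(0,K)$. Put $d_z(y)=S_z'(S_z^{-1}(y))$. This function is 1-Lipschitz because $|\sigma''|\le\sigma'$, and
$$z_a-z_b=\int_{S_z(z_b)}^{S_z(z_a)}\frac{dy}{d_z(y)}.\tag{12}$$
For a set $U$ of players, its expected number of losses to the other players is
$$M_U(z)=\sum_{k\in U,\,l\notin U}\sigma(z_l-z_k)=\sum_{l\notin U}S_z(z_l)-\tfrac12|U^c|^2.$$
Write $r_k(x)=Ks_k(\theta^*(x))$ and $r_k=Ks_k(\psi)=S_\psi(\psi_k)$. By (3),
$$r_k=\mathbb E\,r_k(X),\qquad M_U(\psi)=\mathbb E\,M_U(\theta^*(X)).\tag{13}$$

**Proposition B.1** (Cuts and local density).

*(a) If $0<|U|<K$, then $d_z(|U^c|)\le2\sqrt{M_U(z)}$.*

*(b) If $U=\{k:z_k>S_z^{-1}(y)\}$, then $M_U(z)\le2d_z(y)^2$ and $\big|y-|U^c|\big|\le2d_z(y)$.*

*Proof.* For any $t$, put $B_1=\sum_{k\in U}\sigma(t-z_k)$ and $B_2=\sum_{l\notin U}\sigma(z_l-t)$. Then $S_z(t)=|U^c|+B_1-B_2$.

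For (a), choose $t$ with $S_z(t)=|U^c|$, so that $B_1=B_2$. The inequality $\sigma(x)\sigma(x')\le\sigma(x+x')$ gives $B_1B_2\le M_U(z)$. The inequality $\sigma'(x)\le\sigma(\pm x)$ gives $S_z'(t)\le B_1+B_2$.

For (b), take $t=S_z^{-1}(y)$. For $x,x'\le0$, we have $\sigma(x)\le2\sigma'(x)$ and $\sigma(x+x')\le2\sigma(x)\sigma(x')$. Thus $B_1+B_2\le2d_z(y)$ and $M_U(z)\le2B_1B_2$. Both claims follow. ∎

*Proof of Theorem 4.3.* For the upper bounds we may assume that $\psi_a>\psi_b$. Fix $y\in(r_b,r_a)$, and put
$$U=\{k:\psi_k>S_\psi^{-1}(y)\},\qquad j=|U^c|,\qquad D=d_\psi(y),\qquad M=M_U(\theta^*(X)).$$
Then $a\in U$ and $b\notin U$. Proposition B.1(b) and (13) give
$$\mathbb EM\le2D^2,\qquad|y-j|\le2D.\tag{14}$$
We abbreviate $\theta^*(X)$ to $\theta$.

*Step 1: small gaps.* Suppose that $\theta_a-\theta_b=\delta$. Since $\sigma(x+\delta)\le e^\delta\sigma(x)$,
$$\sigma(\theta_a-\theta_l)-\sigma(\theta_b-\theta_l)\le(e^\delta-1)\min\{\sigma(\theta_b-\theta_l),\,\sigma(\theta_l-\theta_a)\}.$$
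Use the first term of the minimum for $l\in U\setminus\{a\}$, and the second for $l\in U^c\setminus\{b\}$. The terms $l=a,b$ on the left sum to $\sigma(\delta)-\sigma(-\delta)\le(e^\delta-1)\sigma(-\delta)$. Each term of $M$ is used at most once, so
$$r_a(X)-r_b(X)\le(e^\delta-1)M.$$
Taking expectations gives $r_a-r_b\le2(e^\delta-1)d_\psi(y)^2$ for every $y\in(r_b,r_a)$. Also $r_a-r_b\le K\delta/4$. By (12), for $\delta\le1$,
$$\psi_a-\psi_b\le\sqrt{2(e^\delta-1)(r_a-r_b)}\le\sqrt{(e^\delta-1)K\delta/2}\le\sqrt K\,\delta.$$

*Step 2: the general bound.* Let $V=\sqrt M+D$. By (14), $\mathbb EV\le(1+\sqrt2)D$, so Jensen's inequality gives
$$1/D\le(1+\sqrt2)\,\mathbb E(1/V).$$
Proposition B.1(a) and the Lipschitz property give $d_\theta(y)\le d_\theta(j)+2D\le2V$.

Keeping only the terms of $M$ that involve $a$, or only those that involve $b$, gives
$$M\ge j-r_a(X)+\tfrac12,\qquad M\ge r_b(X)-j+\tfrac12.$$
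Consequently,
$$\max\{y-r_a(X),\,r_b(X)-y\}\le M+2D-\tfrac12\le V^2+2V-\tfrac12\le3V^2.$$
Together these bounds imply
$$\frac1V\le\frac{2\cdot\mathbf 1\{r_b(X)\le y\le r_a(X)\}}{d_\theta(y)}+\frac{\sqrt3\,\mathbf 1\{y>r_a(X)\}}{\sqrt{y-r_a(X)}}+\frac{\sqrt3\,\mathbf 1\{y<r_b(X)\}}{\sqrt{r_b(X)-y}}.$$
Integrate over $y\in(r_b,r_a)$, and apply (12) to both $\psi$ and $\theta$:
$$\frac{\psi_a-\psi_b}{1+\sqrt2}\le2\,\mathbb E(\Delta_{ab})_++2\sqrt3\,\mathbb E\sqrt{(r_a-r_a(X))_+}+2\sqrt3\,\mathbb E\sqrt{(r_b(X)-r_b)_+}.$$
For a random variable in $[0,K]$, the expected positive and negative deviations from its mean are each at most $K/4$. Each of the last two expectations is therefore at most $\sqrt K/2$. Since $2(1+\sqrt2)<5$ and $2\sqrt3(1+\sqrt2)<9$, we obtain (6).

*Step 3: the lower bound.* A single context gives $G_K(\delta)\ge\delta$. For the other bound, let $n_1=\lfloor(K-2)/3\rfloor$ and $n_2=K-2-2n_1$. Then $n_2\ge n_1$ and $n_1+1\ge K/4$. Let $X\in\{0,1\}$ be equally likely, and take the following correctly specified strengths, up to normalization:

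- a bottom block of $n_1$ players at $0$;
- a chain of $n_2$ players at $R,2R,\dots,n_2R$;
- a top block of $n_1$ players at $(n_2+1)R$;
- player $a$ at $X(n_2+1)R+\delta/2$ and player $b$ at $X(n_2+1)R-\delta/2$.

As $R\to\infty$,
$$r_a+r_b\to K,\qquad r_a-r_b\to n_1\tanh(\delta/4)+\tanh(\delta/2).$$
The second limit lies strictly between $(K/4)\tanh(\delta/4)$ and $n_2+1$. For large $R$, every $y\in(r_b,r_a)$ is therefore within $1/2$ of an integer $n_1+1+i$ with $0\le i\le n_2$.

Let $U_i^c$ consist of the bottom block, player $b$, and the lowest $i$ players of the chain. Then $|U_i^c|=n_1+1+i$. In the limit, only pairs involving $a$ or $b$ contribute to $M_{U_i}(\theta^*(X))$. By (13),
$$M_{U_i}(\psi)\to n_1\sigma(-\delta/2)+\sigma(-\delta)+\frac i2+\frac{n_2-i}2<\frac K2.$$
For large $R$, Proposition B.1(a) and the Lipschitz property give $d_\psi(y)\le\sqrt{2K}+1/2\le2\sqrt K$ throughout $(r_b,r_a)$. By (12),
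$$\psi_a-\psi_b\ge\frac{r_a-r_b}{2\sqrt K}\ge\frac{\sqrt K}8\tanh(\delta/4).\qquad∎$$

## Appendix C Proof of Theorem 5.2

Condition on the fitted functions, and fix $x$. For $0<t\le1$, the convexity of $J\circ\Theta$ and the definition of $\widehat c$ give
$$J(\Theta(q))-J(\widehat\theta)\ge\frac{J(\Theta(\widehat q+t(q-\widehat q)))-J(\widehat\theta)}t\ge\widehat c^\top\frac{\Theta(\widehat q+t(q-\widehat q))-\widehat\theta}t.$$
Letting $t\downarrow0$ yields
$$J(\widehat\theta)+\sum_{k<l}\widehat\gamma_{kl}(q_{kl}-\widehat q_{kl})\le J(\theta^*).\tag{15}$$
Write $\pi_{kl}=\pi((k,l)\mid\cdot)$. By iterated expectation,
$$\mathbb E\,\widehat\chi=\mathbb E_{Q_X}\Big[J(\widehat\theta)+\sum_{k<l}\widehat\gamma_{kl}(q_{kl}-\widehat q_{kl})\Big]+\sum_{k<l}\mathbb E_{P_X}\Big[\Big(\frac{\widehat w\pi_{kl}}{\widehat\pi_{kl}}-w\Big)\widehat\gamma_{kl}(q_{kl}-\widehat q_{kl})\Big].$$
The first term is at most $\chi$ by (15). Since $\widehat q$ lies in a fixed compact set, $\widehat\theta$, $\widehat c$ and $\widehat\gamma$ are uniformly bounded. Moreover,
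$$\frac{\widehat w\pi_{kl}}{\widehat\pi_{kl}}-w=\frac{(\widehat w-w)\pi_{kl}+w(\pi_{kl}-\widehat\pi_{kl})}{\widehat\pi_{kl}}.$$
The Cauchy-Schwarz inequality now gives the stated bound on $\mathbb E\,\widehat\chi$.

Under the further conditions, $\widehat\chi$ is a sum of conditionally independent terms that are uniformly $O(1/n)$, and its conditional variance is at least a constant multiple of $1/n$. By the Berry-Esseen theorem, it is asymptotically standard normal after conditional centering and scaling. Boundedness also implies that $\widehat{\mathrm{se}}$, divided by the conditional standard deviation, tends to one in probability. Finally, $(\mathbb E\,\widehat\chi-\chi)_+=o_P(n^{-1/2})$, which proves the coverage statement. ∎
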